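# On the Capacity of Error-Tolerant Formal Neurons: A Proof Without Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the capacity theorems of Venkatesh and Psaltis for a formal neuron that is allowed to err. The $m$ inputs are random points of $\mathbb R^n$ in general position, and their joint law is unchanged by reflecting any one of them. The weight vector is nonzero, and the tolerance $0\le\epsilon<1/2$ is fixed. Under the random error protocol the capacity is $2n/(1-2\epsilon)$. Under the exhaustive error protocol, $2n/(1-2\epsilon)$ is a lower capacity and $2\kappa_\epsilon n/(1-2\epsilon)$ is an upper capacity, where $\kappa_\epsilon$ solves their entropy equation.**

**The proof rests on one observation: for solvability within a convex set, an inequality of random direction acts like an equation imposed with probability one half. No dichotomies are counted, and no large deviation theorem is quoted. The further assertion in the original paper that $\kappa_\epsilon<505$ for all $\epsilon$ is false, and we show that no constant can replace 505.**

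***Index Terms*—Capacity, convexity, error tolerance, formal neurons, random half-spaces.**

## I. Introduction

A formal neuron, in the sense of McCulloch and Pitts [2], reports the sign of a weighted sum of $n$ inputs. It can be fitted to about $2n$ random decisions. Venkatesh and Psaltis [1] asked how this number grows when a fraction $\epsilon$ of the decisions may be wrong. For reflection-invariant inputs in general position and fixed $0\le\epsilon<1/2$, their answer is as follows.

- If the decisions that may be ignored are selected at random, the threshold lies at $m=2n/(1-2\epsilon)$.
- If the errors may be placed freely, success is likely below $2n/(1-2\epsilon)$ and unlikely above $2\kappa_\epsilon n/(1-2\epsilon)$, for an explicit function $\kappa_\epsilon$.

Their proof starts from the count of separable dichotomies due to Schläfli [3], Wendel [4], and Cover [5]. The usual proof of that count adds a point, projects along it, checks that general position survives, and solves a recurrence in two parameters. Kabluchko and Tarasov [6] recently gave another proof, by deforming the configuration. Given the count, [1] proves a monotonicity property, averages over the number of retained points, and applies two large deviation theorems. The limit theorems can be weakened, but the count and the averaging then remain.

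We dispense with both. Each constraint on the weights, including its chance of being ignored, is exchanged for a linear *equation* that is present with probability $1/2-\epsilon$. The equations have a nonzero solution exactly when fewer than $n$ are present, so the threshold is visibly $(1/2-\epsilon)m=n$. Both bounds for the exhaustive protocol then follow by comparison with the random protocol. The only estimates needed are those of Markov and Chebyshev.

The ingredients have precedents. That a hyperplane either meets a convex set or leaves it on one side is also the starting point of the classical induction. The case $p=1/2$ of our Lemma 3.1 is known in substance from Lawrence's theory of lopsided sets [7]; see also [8], and [9] for hyperplane arrangements. Exchanging one constraint at a time follows McDiarmid's comparison of random orientations with percolation [10]; see also Kozma and Moran [11]. Removing errors by random deletion is the device of Clarkson and Shor [12], and the exponential form of Markov's inequality is used as in Chernoff [13]. Our contribution is to combine these ideas so that the counting problem never arises. None of these works is used as a black box.

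Section II sets up the model. Section III proves the three theorems, numbered 3.3–3.5 as in [1]. The Appendix disproves the bound $\kappa_\epsilon<505$, which appears in the abstract, introduction, and remarks of [1] but not in its numbered theorems.

We write $\mathrm{Bin}(m,p)$ for the binomial law and $H(x)=-x\log_2x-(1-x)\log_2(1-x)$ for the binary entropy. By convention $H(0)=0$, $0^0=1$, and $\operatorname{sgn}0=1$. Limits are taken as $n\to\infty$, with $m$ depending on $n$.

## II. Error Tolerance

Let $u^1,\dots,u^m$ be random points of $\mathbb R^n$, not necessarily independent. We make the two assumptions of [1].

1. Replacing any one $u^\alpha$ by $-u^\alpha$ does not change the joint law.
2. The points are almost surely in *general position*: any $n$ or fewer of them are linearly independent.

Fix decisions $d^1,\dots,d^m\in\{-1,1\}$. A neuron with weights $w\ne0$ *errs* at $\alpha$ if $\operatorname{sgn}(w\cdot u^\alpha)\ne d^\alpha$. The exclusion of $w=0$ is implicit in [1], since the zero vector would realize the decisions $+1$ on any number of points.

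*Definition 2.1:* In the *random error protocol* with tolerance $\epsilon$, each index is declared *exceptional* ("don't care") with probability $2\epsilon$, independently of the other indices and of the points. The remaining indices are *normal*. In the *exhaustive error protocol*, a budget $r\ge0$ of errors is given, with $r/m\to\epsilon$. The two events of interest are the following.

> Event $\mathcal F_\epsilon(n,m)$: Some $w\neq0$ errs at no normal index.

> Event $\mathcal G_\epsilon(n,m)$: Some $w\neq0$ errs at no more than $r$ indices.

Our results hold for every such sequence of budgets, so they cover every reading of the allowance $\epsilon m[1+o(1)]$ in [1]. We omit the arguments $(n,m)$ from now on.

*Definition 2.2:* A sequence $C(n)$ is a *lower capacity function* for an event if, for each $\lambda>0$, its probability tends to 1 whenever $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if, for each $\lambda>0$, the probability tends to 0 whenever $m\ge(1+\lambda)C(n)$. A sequence with both properties is a *capacity function*.

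We make two normalizations.

*Ties.* Put $v^\alpha=d^\alpha u^\alpha$, and say that $w$ *violates* $\alpha$ if $w\cdot v^\alpha<0$. Every violation is an error. Conversely, if $w\ne0$, fewer than $n$ of the $v^\alpha$ are orthogonal to $w$. These are linearly independent, so some $z$ has inner product 1 with each of them. For small $\eta>0$, the errors of $w+\eta z$ are exactly the violations of $w$. We may therefore read "errs at" as "violates" in both events.

*Signs.* By assumption 1, $(v^\alpha)$ has the same law as $(\sigma_\alpha u^\alpha)$, where the $\sigma_\alpha$ are independent fair signs, independent of the points. After conditioning on the points, we may thus suppose that

$$v^\alpha=\sigma_\alpha a^\alpha,\qquad a^1,\dots,a^m\text{ fixed and in general position.}$$

None of the bounds below depends on the $a^\alpha$, so all of them survive averaging.

For the exhaustive protocol there are also results tied to particular input laws. Gardner and Derrida [14] gave a replica prediction of the capacity, and Stojnic [15] proved that it is an upper bound for Gaussian inputs. Here, as in [1], only assumptions 1 and 2 are available.

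## III. Capacity Functions

### A. Inequalities and Equations

Let $h_\alpha=\{w:w\cdot a^\alpha=0\}$ and $0\le p\le1/2$. Consider $2m$ independent random sets:

- $A_\alpha$ is each of the two closed half-spaces bounded by $h_\alpha$ with probability $p$, and is $\mathbb R^n$ with probability $1-2p$;
- $B_\alpha$ is $h_\alpha$ with probability $p$, and is $\mathbb R^n$ with probability $1-p$.

*Lemma 3.1:* For every convex set $K\subseteq\mathbb R^n$,

$$\mathbf P\{K\cap A_1\cap\dots\cap A_m\ne\emptyset\}=\mathbf P\{K\cap B_1\cap\dots\cap B_m\ne\emptyset\}.$$

*Proof:* First let $m=1$. If $K$ is empty, both sides are 0. If $K$ meets $h_1$, both sides are 1. Otherwise convexity puts $K$ strictly on one side of $h_1$, and both sides are $1-p$.

For general $m$, exchange $A_\alpha$ for $B_\alpha$ one index at a time. Given the other $m-1$ sets, their intersection with $K$ is a fixed convex set. By the case $m=1$, the exchange does not alter the probability. ∎

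*Lemma 3.2:* Let $0\le\epsilon<1/2$, $p=1/2-\epsilon$, and $X\sim\mathrm{Bin}(m,p)$. Then

$$\mathbf P\{X<n\}\le\mathbf P\{\mathcal F_\epsilon\}\le2\,\mathbf P\{X<n\}.\tag{1}$$

*Proof:* The weights allowed by index $\alpha$ form the set $\{w:\sigma_\alpha w\cdot a^\alpha\ge0\}$ if $\alpha$ is normal, and $\mathbb R^n$ if it is exceptional. These sets are distributed as the $A_\alpha$.

Let $K$ be the set of nonzero vectors whose first nonzero coordinate is positive. It is convex, and $K\cup(-K)=\mathbb R^n\setminus\{0\}$. So $\mathcal F_\epsilon$ is the union of two events: that $\bigcap A_\alpha$ meets $K$, and that it meets $-K$.

The subspace $\bigcap B_\alpha$ is cut out by $X\sim\mathrm{Bin}(m,p)$ equations. It meets $K$, and likewise $-K$, exactly when it is nonzero. By general position, this happens exactly when $X<n$. By Lemma 3.1, each of the two events has probability $\mathbf P\{X<n\}$. ∎

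### B. Epsilon Reliability

Throughout, $0\le\epsilon<1/2$ is fixed and the assumptions of Section II are in force.

*Theorem 3.3:* The event $\mathcal F_\epsilon$ has capacity function $2n/(1-2\epsilon)$.

*Proof:* The proposed capacity is $n/p$. The variable $X$ in (1) has mean $mp$ and variance at most $mp$. If $mp\le(1-\lambda)n$, Chebyshev's inequality gives

$$\mathbf P\{X\ge n\}\le\frac{mp}{(n-mp)^2}\le\frac1{\lambda^2n}\to0.$$

If $mp\ge(1+\lambda)n$, it gives

$$\mathbf P\{X<n\}\le\frac{mp}{(mp-n)^2}\le\frac{1+\lambda}{\lambda^2n}\to0.$$

Now apply (1). ∎

We pass to the exhaustive protocol. The lower bound uses the observation of [1] that about half of the ignored decisions come out right anyway.

*Theorem 3.4:* The event $\mathcal G_\epsilon$ has lower capacity function $2n/(1-2\epsilon)$.

*Proof:* Let $m\le(1-\lambda)2n/(1-2\epsilon)$. We may assume $m>n$, since linearly independent points admit all decisions.

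Run the random protocol with a tolerance $\delta$. Reveal the exceptional set $T$ and the signs outside $T$; these determine whether $\mathcal F_\delta$ occurs. Using only this information, choose a $w$ that witnesses $\mathcal F_\delta$ if there is one, and any $w\neq 0$ otherwise.

Let $Y$ count the $\alpha\in T$ with $\sigma_\alpha\ne\operatorname{sgn}(w\cdot a^\alpha)$. The signs in $T$ are still independent and fair, and $|T|\sim\mathrm{Bin}(m,2\delta)$, so $Y\sim\mathrm{Bin}(m,\delta)$. On $\mathcal F_\delta$, the vector $w$ violates at most $Y$ indices. Therefore

$$\mathbf P\{\mathcal G_\epsilon\}\ge\mathbf P\{\mathcal F_\delta\}-\mathbf P\{Y>r\}.$$

If $\epsilon=0$, take $\delta=0$, so that $Y=0$. Otherwise take $0<\delta<\epsilon$ with $(1-\lambda)/(1-2\epsilon)<1/(1-2\delta)$. In either case the first term tends to 1 by Theorem 3.3, and the second tends to 0 by Chebyshev's inequality. ∎

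With $\delta=\epsilon$, the variable $Y$ has mean $\epsilon m$. This is the expected number of errors that [1] associates with the random protocol.

*Theorem 3.5:* Let $x_\epsilon$ be the unique solution in $(0,1/2]$ of $H(x_\epsilon)+H(\epsilon)=1$, and put $\kappa_\epsilon=(1-2\epsilon)/(2x_\epsilon)$. The event $\mathcal G_\epsilon$ has upper capacity function $2\kappa_\epsilon n/(1-2\epsilon)=n/x_\epsilon$.

*Proof:* Let $m\ge(1+\lambda)n/x_\epsilon$. Put $x=n/m$ and $y=r/m$; both are less than $1/2$ for large $n$. Put $s=x/(1-x)$ and $t=y/(1-y)$, so that $0<s<1$ and $0\le t<1$.

Declare each index exceptional independently with probability $t$. If the signs admit a $w$ with at most $r$ violations, then all those violations are exceptional with probability at least $t^r$. Hence, by (1) with $X\sim\mathrm{Bin}(m,(1-t)/2)$ and by Markov's inequality,

$$t^r\,\mathbf P\{\mathcal G_\epsilon\}\le\mathbf P\{\mathcal F_{t/2}\}\le2\,\mathbf P\{X<n\}\le2s^{-n}\,\mathbf E\,s^X=2s^{-n}\left(\frac{1+s+t-st}{2}\right)^m.$$

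Substitute the identities

$$1+s+t-st=(1-2xy)(1+s)(1+t),\qquad s^{-x}(1+s)=2^{H(x)},\qquad t^{-y}(1+t)=2^{H(y)}.$$

This gives

$$\mathbf P\{\mathcal G_\epsilon\}\le2\left[(1-2xy)\,2^{H(x)+H(y)-1}\right]^m.\tag{2}$$

Since $x\le x_\epsilon/(1+\lambda)$ and $y\to\epsilon$, we have $\limsup\,[H(x)+H(y)]<1$. The right side of (2) therefore tends to 0. ∎

This completes the proof of the three theorems. The remarks below are not needed for it.

*Remarks:*

1. The function $\kappa_\epsilon$ is continuous, equals 1 at $\epsilon=0$, and is nondecreasing. For the last claim, concavity of $H$ makes $\{(\epsilon,x)\in[0,1/2]^2:H(\epsilon)+H(x)\ge1\}$ convex. So $x_\epsilon$ is a convex function of $\epsilon$ that vanishes at $1/2$, and $1/\kappa_\epsilon=x_\epsilon/(1/2-\epsilon)$ is nonincreasing.

2. The factor $1-2xy$ in (2) is absent from the union bound of [1], and it strictly improves Theorem 3.5 for $0<\epsilon<1/2$. Choose $x'\in(x_\epsilon,1/2)$ so close to $x_\epsilon$ that $(1-\epsilon x_\epsilon)2^{H(x')+H(\epsilon)-1}<1$. Then (2) tends to 0 for $x_\epsilon/2\le x\le x'$, and smaller $x$ are already covered. Thus $n/x'$ is also an upper capacity function.

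3. The formula of Schläfli and Wendel is a by-product. Condition on $v^1$, and apply Lemma 3.1 to the other $m-1$ indices with $p=1/2$ and $K=\{w:w\cdot v^1>0\}$. By general position, $k$ of the equations have a common solution in $K$ exactly when $k<n$. After removing ties as in Section II, we obtain $\mathbf P\{\mathcal F_0\}=\mathbf P\{\mathrm{Bin}(m-1,1/2)<n\}$.

## IV. Conclusion

For reflection-invariant inputs in general position, a decision that is ignored with probability $2\epsilon$ costs a neuron as much as a linear equation imposed with probability $1/2-\epsilon$. This yields the capacity $2n/(1-2\epsilon)$ of the random protocol, and both bounds of [1] for the exhaustive protocol follow by comparison. The argument does not determine the exact capacity under the exhaustive protocol when $\epsilon>0$.

## Appendix
## Tolerances Near One Half

The bound $\kappa_\epsilon<505$ cannot be rescued by choosing a different function or a larger constant.

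*Proposition A.1:* For every $c>0$ there are $\epsilon<1/2$, an integer $k>2c/(1-2\epsilon)$, and input laws satisfying assumptions 1 and 2 with $m=kn$, such that with probability tending to 1 some neuron makes fewer than $\epsilon m$ errors. In particular, the function $\kappa_\epsilon$ of Theorem 3.5 is unbounded.

*Proof:* Let $S_k$ be a sum of $k$ independent fair signs, and let $\mu_k=\mathbf E|S_k|$. By the central limit theorem $\mu_k\to\infty$, so we may fix $k$ with $\mu_k>4c$. Set $\epsilon=1/2-\mu_k/(4k)$. Then $2c/(1-2\epsilon)=4ck/\mu_k<k$.

Choose $kn$ points $a^\alpha$ in general position, in $n$ groups of $k$, with the $j$th group at $\ell^1$ distance less than 1 from the $j$th coordinate vector. Let $u^\alpha=\sigma_\alpha a^\alpha$, and let all decisions be $+1$. Assumptions 1 and 2 hold.

For $w\in\{-1,1\}^n$ and $\alpha$ in the $j$th group, $w\cdot a^\alpha$ has the sign of $w_j$. Take $w_j$ to be a majority value of the $\sigma_\alpha$ in that group. The numbers of errors in the $n$ groups are then independent copies of $(k-|S_k|)/2$. By the weak law of large numbers, the fraction of errors converges in probability to $1/2-\mu_k/(2k)$, which is less than $\epsilon$.

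Finally, Theorem 3.5 forces $2\kappa_\epsilon/(1-2\epsilon)\ge k$, so $\kappa_\epsilon>c$. ∎
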